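# Polynomial bounds for selecting eigenvectors of dual quaternion Hermitian matrices from the dual complex adjoint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eigenvalue of multiplicity $m$ of a dual quaternion Hermitian matrix has $2m$ orthonormal eigenvectors in the dual complex adjoint matrix. The algorithm EDDCAM-EA of Chen and Zhang keeps $m$ of them and orthogonalizes these over the dual quaternions. We ask whether the retained half can always be chosen well conditioned, and show that it cannot. Some half always has condition number at most $m$. However, for every $m$ there is an orthonormal eigenbasis in which every half has condition number at least $\frac13m^{\log_53}$, where $\log_53=0.6826\ldots$. This exceeds the square-root order conjectured by Goreinov, Tyrtyshnikov and Zamarashkin for real matrices. A variant shows that the complex analogue of their conjecture fails by a power of the dimension. For errors in the dual part, the ill-conditioning can appear in full in the block residual, whatever pivoting rule is used, and reflections avoid the loss. The exact worst-case exponent remains open.

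## 1 Introduction

Eigenpairs of dual quaternion Hermitian matrices are used in multi-agent formation control [1] and in pose estimation [2]. Qi and Luo [3] proved that such matrices are unitarily diagonalizable with dual number eigenvalues. Eigenvalues of high multiplicity arise naturally. For example, the formation Laplacian of $n$ mutually visible agents has an eigenvalue of multiplicity $n-1$.

Chen and Zhang [4] introduced the dual complex adjoint matrix, and in [5] they used it to compute all eigenpairs. Their algorithm EDDCAM-EA diagonalizes the adjoint matrix with complex eigensolvers. An eigenvalue of multiplicity $m$ then comes with $2m$ eigenvectors, and a Gram–Schmidt process discards the redundant ones. They proved that exactly $m$ survive. A similar rank-revealing step appears in [6] for real embeddings of unitary matrices.

The surviving vectors may be nearly dependent, and then orthogonalization magnifies their errors. Since the $2m$ complex vectors are orthonormal, one might expect a suitable pivoting rule to prevent this. We therefore ask:

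*How well conditioned is the best quaternion basis contained in a complex orthonormal eigenbasis?*

The closest earlier work concerns an $N\times m$ matrix with orthonormal columns. Its $m\times m$ submatrix of maximal volume has an inverse of norm at most $\sqrt{m(N-m)+1}$. Goreinov, Tyrtyshnikov and Zamarashkin [7] conjectured that, in the real case, some submatrix achieves $\sqrt N$. Nesterenko observed that complex matrices with two columns require a larger constant [8], and obtained real examples with the value $\sqrt N$ from series-parallel graphs [9]. Casazza et al. [10] constructed tight frames of $2m$ unit vectors in which one part of every bipartition has smallest singular value $O(m^{-1/2})$. All of these lower bounds have square-root order.

Our results are the following.

- **(i)** For every $m$ there is an eigenbasis in which all selections have condition number at least $\frac13m^{\log_53}$ (Theorem 2). The same construction gives complex $2m\times m$ matrices, with $m=3^h$, that have orthonormal columns and equal row norms, and whose $m\times m$ submatrices all have smallest singular value below $m^{-\log_32}$ (Corollary 1). Here $\log_32=0.6309\ldots$.
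- **(ii)** The maximal volume argument gives a selection whose condition number satisfies $\kappa-\kappa^{-1}\le\sqrt{m(m-1)}$ (Theorem 1). This is optimal for $m\le3$. For a uniformly random eigenbasis and large $m$, with high probability all selections have $\kappa\ge\sqrt m/4$ (Theorem 3).
- **(iii)** Errors in the dual part can be magnified by a factor of order $\kappa$ (Theorem 4). Combining the eigenvectors by reflections does not magnify them at all (Theorem 5).

Section 2 fixes the notation and states the problem. Section 3 describes the possible inputs and proves the upper bound. Section 4 proves the lower bounds, Section 5 treats residuals, and Section 6 concludes.

## 2 Preliminary

### 2.1 Quaternion matrices and the adjoint matrix

Let $\mathbb Q$ denote the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$, and let $\mathbb C=\mathbb R+\mathbb R\mathbf i$. We regard $\mathbb Q^n$ as a right vector space with inner product $x^*y$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

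For $X=X_1+X_2\mathbf j$ with $X_1,X_2$ complex, put
$$
\operatorname{cp}(X)=X_1=\tfrac12(X-\mathbf iX\mathbf i),\qquad
\mathcal J(X)=\begin{bmatrix}X_1&X_2\\-\overline{X_2}&\overline{X_1}\end{bmatrix},\qquad
\mathcal F(X)=\begin{bmatrix}X_1\\-\overline{X_2}\end{bmatrix}.
$$
The map $\mathcal J$ preserves products and conjugate transposes, and it repeats each singular value twice [11]. For complex $Z$ we have
$$
\mathcal F(XZ)=\mathcal F(X)Z,\qquad
\mathcal F(X)^*\mathcal F(Y)=\operatorname{cp}(X^*Y),\qquad
\mathcal J(X)=[\mathcal F(X),\,-\mathcal F(X\mathbf j)].\tag{1}
$$
For square $X$, the *volume* $\operatorname{vol}(X)=|\det\mathcal J(X)|$ is the product of the squared singular values. It is multiplicative.

A dual quaternion matrix has the form $\hat X=X+Y\varepsilon$, where $\varepsilon$ is central and $\varepsilon^2=0$. Its standard part is $X$ and its dual part is $Y$. The maps $\mathcal J$ and $\mathcal F$ act on the two parts separately.

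### 2.2 The selection step of EDDCAM-EA

**Definition 1.** A matrix $V\in\mathbb Q^{n\times2m}$ is an *adjoint frame of order $m$* if $\operatorname{rank}V=m$ and $\operatorname{cp}(V^*V)=I$.

By (1), this means that the columns of $\mathcal F(V)$ form an orthonormal basis of the complex space $\mathcal F(E)$, where $E$ is the range of $V$.

Let $\hat\lambda$ be an eigenvalue of multiplicity $m$ of a dual quaternion Hermitian matrix $\hat Q$. EDDCAM-EA computes $2m$ orthonormal eigenvectors of $\mathcal J(\hat Q)$ by [5, Theorem 4] and applies $\mathcal F^{-1}$. The resulting matrix satisfies
$$
\hat V=V+Y\varepsilon,\qquad V\text{ is an adjoint frame of order }m,\qquad V^*Y=0.\tag{2}
$$
The last condition holds because that theorem takes the dual parts from the other eigenspaces of the standard part of $\mathcal J(\hat Q)$. The theorem permits any orthonormal basis of $\mathcal F(E)$. Hence every adjoint frame with range $E$ is a legitimate outcome.

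Next, [5, Algorithm 4] runs through the columns of $\hat V$. It orthogonalizes each column against those already accepted, and accepts it if the remainder has a nonzero standard part. By (2), $\hat V^*\hat V=V^*V$. The output is therefore
$$
\hat V_SR^{-1},\tag{3}
$$
where $S$ is the set of accepted columns and $R$ is the triangular Gram–Schmidt factor of $V_S$.

We call a set $S$ of $m$ indices a *basis* if $V_S$ has rank $m$. Every basis is accepted under some ordering of the columns. Let $\kappa(V_S)=\sigma_{\max}(V_S)/\sigma_{\min}(V_S)$, and define
$$
K(m)=\sup_V\ \min_S\ \kappa(V_S),
$$
where $V$ ranges over the adjoint frames of order $m$ and $S$ over their bases. A lower bound for $K(m)$ applies to all selection rules, including exhaustive search.

Expressing $V$ in an orthonormal basis of $E$ preserves $V^*V$. We therefore take $n=m$ in Sections 3 and 4.

## 3 Adjoint Frames and an Upper Bound

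In this section we describe adjoint frames through their row spaces. Call a subspace $L\subset\mathbb Q^{2m}$ *Lagrangian* if $L^\perp=\mathbf iL$. Equivalently,
$$
\dim L=m\qquad\text{and}\qquad x^*\mathbf iy=0\quad\text{for all }x,y\in L.
$$

**Lemma 1.** *If $V\in\mathbb Q^{m\times2m}$ is an adjoint frame, then $VV^*=2I$ and $L=V^*\mathbb Q^m$ is Lagrangian. Conversely, if the columns of $X$ form an orthonormal basis of a Lagrangian subspace, then $\sqrt2X^*$ is an adjoint frame.*

*Proof.* By (1), both $\mathcal F(V)$ and $\mathcal F(V\mathbf j)$ are unitary. Hence $\mathcal J(V)\mathcal J(V)^*=2I$, that is, $VV^*=2I$.

For any $V$ with $VV^*=2I$, the matrix $P=\frac12V^*V$ is the orthogonal projector onto $L=V^*\mathbb Q^m$, and $-\mathbf iP\mathbf i$ is the orthogonal projector onto $\mathbf iL$. Their sum is $\operatorname{cp}(V^*V)$. This sum equals $I$ exactly when $\mathbf iL=L^\perp$, which proves both assertions. ∎

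A set $S$ is a basis exactly when the restriction $x\mapsto x_S$ is a bijection from $L$ to $\mathbb Q^S$. In that case, let $T$ be the complement of $S$, and define the $m\times m$ matrix $C$ by
$$
x_T=Cx_S\qquad(x\in L).\tag{4}
$$

**Lemma 2.** *Let $S$ be a basis of an adjoint frame $V$. Then:*

1. *$T$ is also a basis, and the multiset of singular values of $C$ is invariant under $s\mapsto1/s$;*
2. *$\kappa(V_S)=\|C\|$ and $\sigma_{\min}(V_S)^2=2/(1+\|C\|^2)$;*
3. *replacing $a\in S$ by $b\in T$ multiplies $\operatorname{vol}(V_S)$ by $|C_{ba}|^2$.*

*Proof.* Substituting (4) into $x^*\mathbf iy=0$ gives $C^*\mathbf iC=-\mathbf iI$. Thus $C^{-1}=\mathbf iC^*\mathbf i$, which proves the first assertion.

By (4), $V_T=V_SC^*$. Then $VV^*=2I$ gives
$$
I+C^*C=2(V_S^*V_S)^{-1}.
$$
The extreme squared singular values of $V_S$ are therefore $2/(1+\|C\|^2)$ and $2/(1+\|C\|^{-2})$. The ratio of the second to the first is $\|C\|^2$.

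Finally, the exchange multiplies $V_S$ on the right by an identity matrix whose column $a$ has been replaced by column $b$ of $C^*$. This factor has volume $|C_{ba}|^2$. ∎

Combining Lemma 2 with the maximal volume principle [7] gives the upper bound.

**Theorem 1.** *For every $m\ge1$,*
$$
K(m)\le m\qquad\text{and}\qquad K(m)-K(m)^{-1}\le\sqrt{m(m-1)}.
$$

*Proof.* Choose a basis $S$ of maximal volume, and put $\kappa=\kappa(V_S)=\|C\|$. All entries of $C$ have modulus at most one, so $\kappa\le\|C\|_F\le m$. If $s_1,\dots,s_m$ are the singular values of $C$, their symmetry gives
$$
m^2\ge\sum_as_a^2=m+\frac12\sum_a(s_a-s_a^{-1})^2\ge m+(\kappa-\kappa^{-1})^2.
$$
The last step uses that, when $\kappa>1$, both $\kappa$ and $\kappa^{-1}$ occur among the $s_a$. ∎

In practice, the acceptance test needs a tolerance. Lemma 1 determines exactly which tolerances are safe.

**Proposition 1.** *Let $m\ge2$ and $0\le\tau<1$. Suppose that a column is accepted exactly when the standard part of its remainder has norm greater than $\tau$. Then $m$ columns are accepted for every adjoint frame of order $m$ if and only if $\tau<\sqrt{2/(m+1)}$.*

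*Proof.* Suppose that only $t<m$ columns are accepted. Let $\Pi$ project onto the orthogonal complement of their span. Since $VV^*=2I$,
$$
2(m-t)=\|\Pi V\|_F^2\le(2m-t)\tau^2.
$$
Hence $\tau^2\ge2/(m+1)$.

Conversely, let $\Phi$ be the unitary Fourier matrix of order $m+1$. Take the columns $e_1,\dots,e_{m-1}$, followed by those of
$$
[e_1\mathbf j,\dots,e_{m-1}\mathbf j,\ e_m,\ e_m\mathbf j]\,\Phi .
$$
They form an adjoint frame. The first $m-1$ are accepted, and each of the others lies at distance $\sqrt{2/(m+1)}$ from their span. ∎

## 4 Lower Bounds for Every Selection

In this section we construct Lagrangian subspaces all of whose bases are ill conditioned. We call a nonzero vector of a subspace *minimal* if no nonzero vector of that subspace has strictly smaller support.

The construction follows the iterated composition of relay networks by Moore and Shannon [12]. In a two-terminal network, the length of a shortest path times the size of a smallest cut is at most the number of edges. A majority vote on five inputs violates this inequality: three inputs are needed to force either outcome, and $3\cdot3>5$. We realize this vote by a Lagrangian subspace and iterate it.

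### 4.1 Two small subspaces

Let $d\in\{2,3\}$ and $p=2d-1$. Define a function $\chi$ on the integers modulo $p$ by
$$
(\chi(0),\dots,\chi(p-1))=
\begin{cases}(0,1,-1),&p=3,\\(0,1,\mathbf i,-\mathbf i,-1),&p=5.\end{cases}
$$
Let $\mathbf 1$ be the vector of $p$ ones, and put
$$
W=\frac1{\sqrt p}\begin{bmatrix}0&\mathbf 1^T\\-\mathbf 1&(\chi(b-a))_{a,b=1}^p\end{bmatrix}\in\mathbb C^{2d\times2d}.
$$
The function $\chi$ is odd and sums to zero, and $\sum_b\chi(b)\overline{\chi(b-a)}=-1$ for $a\not\equiv0$. Hence $W$ is skew-symmetric and unitary. Let $\Gamma\subset\mathbb Q^{2d}$ be the range of $I+W\mathbf j$, with coordinates numbered $0,1,\dots,p$.

The matrices $\sqrt p\,W$ are conference matrices of Paley type; see [13] for the complex skew-symmetric case. Subspaces whose minimal vectors have nonzero entries of equal modulus represent the quaternionic unimodular matroids of Pendavingh and van Zwam [14]. We need this property together with the Lagrangian one.

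**Lemma 3.** *The subspace $\Gamma$ is Lagrangian. Each of its minimal vectors has exactly $d+1$ nonzero entries, all of the same modulus.*

*Proof.* The matrix $W\mathbf j$ is Hermitian, and $(W\mathbf j)^2=-W\overline W=WW^*=I$. Thus $P=\frac12(I+W\mathbf j)$ is the orthogonal projector onto $\Gamma$. Since $P-\mathbf iP\mathbf i=I$, the subspace is Lagrangian. Its adjoint frame satisfies $V^*V=I+W\mathbf j$.

Let $|S|=d$, and let $W_{SS}$ be the corresponding principal submatrix. A skew-symmetric matrix of order two or three has singular values $\sigma,\sigma$, together with $0$ in order three. Here $\sigma^2$ is the sum of the squared moduli above the diagonal. So $\sigma^2=1/3$ for $d=2$ and $\sigma^2=3/5$ for $d=3$, independently of $S$.

The Hermitian matrix $W_{SS}\mathbf j$ has trace zero and square $W_{SS}W_{SS}^*$. Hence $V_S^*V_S$ has eigenvalues $1\pm\sigma$, together with $1$ when $d=3$. All $d$-sets are therefore bases of equal volume. By Lemma 2, all entries of every matrix $C$ have modulus one.

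It follows that the vectors of $\Gamma$ vanishing on a given set of $d-1$ coordinates form a line, and that their other $d+1$ entries have equal modulus. No nonzero vector has $d$ zeros. A vector with fewer than $d-1$ zeros is not minimal, since its zero set can be enlarged to a set of size $d-1$. ∎

Every basis in this proof has $\kappa^2=(1+\sigma)/(1-\sigma)$, which attains the second bound of Theorem 1. Consequently,
$$
K(2)=\frac{\sqrt2+\sqrt6}2,\qquad K(3)=\frac{\sqrt6+\sqrt{10}}2.
$$

### 4.2 The recursive construction

We use three elementary facts.

- **(a)** No vector $x$ of a Lagrangian subspace has exactly one nonzero entry, because then $x^*\mathbf ix\ne0$.
- **(b)** No coordinate vanishes identically on a Lagrangian subspace $L$. Otherwise a coordinate vector would lie in $L^\perp=\mathbf iL$, contrary to (a).
- **(c)** For $s,t\in\mathbb Q$, we have $(\mathbf js)^*\mathbf i(\mathbf jt)=-s^*\mathbf it$.

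We now define subspaces $L_h\subset\mathbb Q^{1+p^h}$. Their vectors are written $(t;x)$, and the coordinate $t$ is called the *root*. Put $L_0=\{(t;\mathbf jt):t\in\mathbb Q\}$ and
$$
L_{h+1}=\bigl\{(g_0;x^1,\dots,x^p):\ g\in\Gamma,\ \ (\mathbf jg_a;x^a)\in L_h\text{ for }1\le a\le p\bigr\}.\tag{5}
$$
This is an iterated 2-sum in the sense of matroid theory [15]. The factor $\mathbf j$ is inserted to preserve the Lagrangian property.

**Lemma 4.** *Each $L_h$ is Lagrangian. Every minimal vector $(t;x)\in L_h$ with $t\ne0$ satisfies*
$$
\|x\|^2=d^h|t|^2.
$$

*Proof.* Both assertions hold for $h=0$, the first by (c). Assume that they hold for $h$.

By (a), $x^a$ determines $g_a$, so each vector in (5) determines $g$. By (b), every $g\in\Gamma$ occurs, and the vectors of $L_h$ with zero root form a subspace of dimension $(p^h-1)/2$. Hence
$$
\dim L_{h+1}=d+p\,\frac{p^h-1}2=\frac{1+p^{h+1}}2.
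$$
Take two vectors of $L_{h+1}$, built from $(g,x^1,\dots,x^p)$ and $(f,y^1,\dots,y^p)$. The induction hypothesis and (c) give $(x^a)^*\mathbf iy^a=g_a^*\mathbf if_a$. Therefore
$$
g_0^*\mathbf if_0+\sum_{a=1}^p(x^a)^*\mathbf iy^a=g^*\mathbf if=0,
$$
and $L_{h+1}$ is Lagrangian.

Now let $z=(g_0;x^1,\dots,x^p)$ be minimal, with $g_0\ne0$. We make three observations.

First, if $g_a=0$, then $x^a=0$. Otherwise, replacing $x^a$ by zero would reduce the support of $z$.

Second, $g$ is minimal in $\Gamma$. Suppose that a nonzero $f\in\Gamma$ has strictly smaller support. Replace $g_0$ by $f_0$, and replace $x^a$ by $x^ag_a^{-1}f_a$ whenever $g_a\ne0$. The result is a nonzero vector of $L_{h+1}$. Its support is strictly smaller than that of $z$, because $g_a\neq0$ implies $x^a\ne0$ by (a). This is a contradiction.

Third, if $g_a\ne0$, then $(\mathbf jg_a;x^a)$ is minimal in $L_h$. Suppose that a nonzero $(s;y)\in L_h$ has strictly smaller support. If $s=0$, take the vector with $y$ in block $a$ and zeros elsewhere. If $s\ne0$, take $z$ with $x^a$ replaced by $ys^{-1}\mathbf jg_a$. In either case we obtain a nonzero vector of $L_{h+1}$ that contradicts the minimality of $z$.

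By Lemma 3, exactly $d$ of $g_1,\dots,g_p$ are nonzero, and each of these has modulus $|g_0|$. The induction hypothesis now gives $\sum_a\|x^a\|^2=d^{h+1}|g_0|^2$. ∎

Joining two copies of $L_h$ at their roots yields the main result.

**Theorem 2.** *Let $(p,d)=(3,2)$ or $(5,3)$, and let $h\ge0$. There is an adjoint frame $V$ of order $p^h$ such that $\kappa(V_S)\ge d^h$ for every basis $S$. Consequently, for every $m\ge1$,*
$$
\tfrac13\,m^{\log_53}\le K(m)\le m.
$$

*Proof.* Put $m=p^h$ and
$$
M=\bigl\{(x,y)\in\mathbb Q^m\times\mathbb Q^m:\ (t;x)\in L_h\text{ and }(\mathbf jt;y)\in L_h\text{ for some }t\in\mathbb Q\bigr\}.
$$
By (a), the vector $(x,y)$ determines $t$. By (b), $\dim M=1+2\cdot\frac{m-1}2=m$. For two vectors of $M$, fact (c) gives
$$
x^*\mathbf ix'+y^*\mathbf iy'=-t^*\mathbf it'+t^*\mathbf it'=0.
$$
Thus $M$ is Lagrangian. Let $V$ be the adjoint frame given by Lemma 1. The map $(x,y)\mapsto(y,-x)$ preserves $M$, so the two halves play symmetric roles.

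Let $S$ be any basis. Write $S=S_1\cup S_2$ according to the two halves, and likewise $T=T_1\cup T_2$ for its complement.

Consider the subspace $N$ of vectors $(t;x)\in L_h$ with $x_{S_1}=0$. If such a vector has $t=0$, then $(x,0)$ belongs to $M$ and vanishes on $S$, so $x=0$. The root coordinate is therefore injective on $N$, and
$$
\frac{m+1}2-|S_1|\le\dim N\le1.\tag{6}
$$
Hence $|S_1|\ge(m-1)/2$, and similarly $|S_2|\ge(m-1)/2$. Since $|S|=m$ is odd, we may assume by symmetry that
$$
|S_1|=|T_2|=\frac{m-1}2.
$$

By (6), $N$ is now a line, spanned by a vector $(1;u)$. This vector is minimal, since every vector of $L_h$ supported within its support lies in $N$. By Lemma 2, $T$ is also a basis. The same argument applied to $T_2$ gives a minimal vector $(1;w)\in L_h$ with $w$ supported on $S_2$. Lemma 4 gives
$$
\|u\|^2=\|w\|^2=d^h.
$$

Since $S$ is a basis, there is a vector $z=(x,y)\in M$ with
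$$
x_{S_1}=0,\qquad y_{S_2}=\mathbf iw_{S_2}.
$$
Let $t$ be its parameter. Then $(t;x)\in N$, so $x=ut$. The Lagrangian identity for the vectors $(1;w)$ and $(\mathbf jt;y)$ of $L_h$ reads
$$
0=\mathbf i\mathbf jt+w^*\mathbf iy=\mathbf kt-\|w\|^2.
$$
Thus $|t|=d^h$. As $x$ is supported on $T_1$, Lemma 2 gives
$$
\kappa(V_S)=\|C\|\ge\frac{\|z_T\|}{\|z_S\|}\ge\frac{\|u\|\,|t|}{\|w\|}=d^h.
$$

For general $m$, take $(p,d)=(5,3)$ and $h=\lfloor\log_5m\rfloor$. Form the direct sum of the above frame with $m-5^h$ copies of the frame $[1,\ \mathbf j]$. Each basis of the sum restricts to a basis of every summand. Its condition number is therefore at least $3^h\ge\frac13m^{\log_53}$. The upper bound is Theorem 1. ∎

The example does not depend on exact linear dependences. For the frame $V$ of order $m=5^h$, Lemma 2 gives $\sigma_{\min}(V_S)\le\sqrt2\cdot3^{-h}$ for every $m$-set $S$. Since the columns of an adjoint frame are unit vectors, every adjoint frame $V'$ with $\|V'-V\|\le3^{-h}$ still has $\kappa(V'_S)\ge3^{h-1}$ for all its bases.

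The case $p=3$ gives a statement about ordinary complex matrices.

**Corollary 1.** *For $m=3^h$ there is a matrix $X\in\mathbb C^{2m\times m}$ with orthonormal columns and rows of equal norm, such that every $m\times m$ submatrix has smallest singular value less than $2^{-h}=m^{-\log_32}$.*

*Proof.* For $p=3$ the matrix $W$ is real. The subspaces $\Gamma$, $L_h$ and $M$ are then defined over the field $\mathbb R+\mathbb R\mathbf j\cong\mathbb C$. So $M$ has an orthonormal basis $X$ with entries in that field. By Lemma 1, its rows have squared norm $1/2$. By Lemma 2 and Theorem 2, each $m\times m$ submatrix is singular or has smallest singular value at most $(1+4^h)^{-1/2}$. ∎

Thus no bound of the form $c\sqrt N$ holds in the complex version of the conjecture in [7]. Corollary 1 says nothing about real matrices.

### 4.3 Random eigenbases

The loss of a square root already occurs for most inputs. The proof is a union bound combined with a standard computation for Wishart matrices.

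**Theorem 3.** *Let $U$ be a Haar distributed unitary matrix of order $2m$, and let $V=\mathcal F^{-1}(U)$. For all sufficiently large $m$, with probability at least $1-e^{-m/2}$, every basis satisfies $\kappa(V_S)\ge\sqrt m/4$.*

*Proof.* Let $X$ be a $2m\times m$ matrix of independent standard complex Gaussians. Then $G=\mathcal F^{-1}(X)$ is a square quaternion Gaussian matrix. The eigenvalues of $G^*G$ have joint density proportional to
$$
\prod_a\lambda_ae^{-\lambda_a}\prod_{a<b}|\lambda_a-\lambda_b|^4
$$
on $(0,\infty)^m$; see [16, Chapter 3]. Shifting all variables by $2$ gives
$$
\Pr\bigl(\sigma_{\min}(G)^2\ge2\bigr)=e^{-2m}\,\mathbb E\prod_a(1+2/\lambda_a).
$$

The $k$th elementary symmetric function of the numbers $1/\lambda_a$ is the sum of the principal Moore minors of order $k$ of $(G^*G)^{-1}$. Each minor is the reciprocal Gram determinant of $k$ columns of $G$, after projection onto the orthogonal complement of the other columns. By Gram–Schmidt, this Gram determinant is a product of independent gamma variables of unit scale and shapes $2,4,\dots,2k$. Its reciprocal has mean $1/(2k-1)!!$. Hence
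$$
\mathbb E\prod_a(1+2/\lambda_a)=\sum_{k=0}^m\binom mk\frac{2^k}{(2k-1)!!}\le\sum_{k\ge0}\frac{(4m)^k}{(2k)!}\le e^{2\sqrt m}.
$$

Fix an $m$-set $S$. In the polar decomposition $X=U_0H$, the factors are independent and $U_0$ is distributed as $U_S$. By (1), $G=\mathcal F^{-1}(U_0)H$. Moreover, $\sigma_{\min}(H)/\sqrt m\to\sqrt2-1$ in probability [17]. So $\sigma_{\min}(H)^2\ge m/9$ with probability at least $1/2$ for large $m$. Independence gives
$$
\Pr\bigl(\sigma_{\min}(V_S)^2\ge18/m\bigr)\le2\Pr\bigl(\sigma_{\min}(G)^2\ge2\bigr)\le2e^{-2m+2\sqrt m}.
$$
There are at most $4^m$ sets $S$, so for large $m$ the union of these events has probability at most $e^{-m/2}$. Outside this union, Lemma 2 gives $\kappa(V_S)^2>m/9-1\ge m/16$ for every basis. ∎

## 5 Residuals and an Extraction Method Without Loss

We now turn to the accuracy of the eigenvectors. Define the *block residual* $\rho(\hat X)$ as the larger of the spectral norms of the standard and dual parts of $(\hat Q-\hat\lambda I)\hat X$. In this section $\hat V$ satisfies (2), but its columns need not be exact eigenvectors. All subsequent operations are performed exactly.

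**Theorem 4.** *Suppose that $\hat V$ satisfies (2) and that the basis $S$ is selected. Then the output (3) satisfies*
$$
\rho(\hat V_SR^{-1})\le\sqrt{\frac{1+\kappa(V_S)^2}2}\ \rho(\hat V).\tag{7}
$$
*For every $m\ge1$ and $\eta>0$, there are a Hermitian matrix $\hat Q$ of order $3m$, an eigenvalue $\hat\lambda$ of multiplicity $m$, and a matrix $\hat V$ satisfying (2) with $\rho(\hat V)=\eta$, such that for every selection equality holds in (7) and*
$$
\rho(\hat V_SR^{-1})\ge\tfrac15\,m^{\log_53}\,\eta.
$$

*Proof.* The matrices $R$ and $V_S$ have the same singular values, so (7) follows from Lemma 2.

Let $V_0\in\mathbb Q^{m\times2m}$ be the frame constructed at the end of the proof of Theorem 2. Take
$$
\hat Q=\begin{bmatrix}I_m&0\\0&0\end{bmatrix},\qquad
\hat\lambda=1,\qquad
\hat V=\begin{bmatrix}V_0\\0\end{bmatrix}+\begin{bmatrix}0\\\eta I_{2m}\end{bmatrix}\varepsilon.
$$
Then (2) holds. The residual has zero standard part, and its dual part is $\eta$ times a matrix with orthonormal columns. Hence $\rho(\hat V)=\eta$, and for every $S$,
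$$
\rho(\hat V_SR^{-1})=\eta\|R^{-1}\|\ge\frac{\eta\,\kappa(V_S)}{\sqrt2}\ge\frac{\eta\,m^{\log_53}}{3\sqrt2}.\qquad∎
$$

In this example the columns of $\mathcal F(\hat V)$ are exactly orthonormal, and each has residual $\eta$. Since the output has $m$ columns, at least one returned vector has residual at least $\frac15m^{\log_53-1/2}\eta$. The loss is thus unbounded for individual eigenvectors too.

The loss disappears if the columns may be combined before any are discarded. The following procedure adapts the Householder reduction of skew-symmetric matrices [18]. It is in the spirit of structure-preserving methods for matrices with time reversal symmetry [19].

**Algorithm 1 (Extraction by reflections).**

*Input:* $\hat V$ satisfying (2). *Output:* $\hat W=[\hat w_1,\dots,\hat w_m]$.

Set $\hat X=\hat V$. For $t=1,\dots,m$:

1. Write $\hat X=[\hat w_t,\ \hat X']$, with standard parts $w_t$ and $X'$.
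2. Compute $c=\operatorname{cp}(X'^*w_t\mathbf j)$.
3. Choose a complex Householder matrix $H$ whose first column is a multiple of $c$.
4. Let $\hat X$ be $\hat X'H$ with its first column removed.

**Theorem 5.** *If $\hat V$ has $n$ rows and satisfies (2), then Algorithm 1 uses $O(nm^2)$ operations, and its output satisfies $\hat W^*\hat W=I$ and $\rho(\hat W)\le\rho(\hat V)$.*

*Proof.* We show by induction that, before step $t$, the standard part $X$ is an adjoint frame of order $m-t+1$ whose range $E_t$ is orthogonal to $w_1,\dots,w_{t-1}$. This holds for $t=1$.

The unit vector $w_t\mathbf j$ lies in $E_t$, and $\operatorname{cp}(w_t^*w_t\mathbf j)=0$. Hence $w_t\mathbf j=X'c$ and $\|c\|=1$. Each retained column $y$ of $X'H$ therefore satisfies
$$
\operatorname{cp}(w_t^*y)=\operatorname{cp}\bigl((w_t\mathbf j)^*y\bigr)=0,
$$
which means $w_t^*y=0$. These $2(m-t)$ columns have orthonormal images under $\mathcal F$. They lie in the orthogonal complement of $w_t$ in $E_t$, which has dimension $m-t$. This completes the induction.

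All transformations are complex and unitary, so $\hat W=\hat VZ$ for a complex matrix $Z$ with orthonormal columns. Thus $\rho(\hat W)\le\rho(\hat V)$. By (2), $\hat W^*\hat W$ has zero dual part, and by the induction its standard part is $I$. Each of the $m$ steps costs $O(nm)$ operations. ∎

## 6 Conclusions

A complex orthonormal eigenbasis of the dual complex adjoint matrix always contains a dual quaternion eigenbasis, but it need not contain a well-conditioned one. For multiplicity $m$, the worst-case condition number of the best selection lies between $\frac13m^{\log_53}$ and $m$, and we determined it exactly for $m\le3$. No pivoting rule can therefore guarantee a bounded loss, or even a loss of order $\sqrt m$. Under assumption (2), extraction by reflections does not increase the block residual, and its cost has the same order as that of Gram–Schmidt.

We have not determined the exact order of $K(m)$. In particular, we do not know whether $K(m)=o(m)$.
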